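# A (1.288 + ε)-Approximation for Steiner Tree under Any Fixed Number of Cost Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Steiner tree problem we must connect a given set of terminals in a weighted undirected graph as cheaply as possible. Byrka, Grandoni, Rothvoß and Sanità gave a randomized (ln 4 + ε)-approximation, and Li, Zeng, Zhang and Zhang recently lowered the ratio to 1.288. Both results concern one cost function. When a single tree must be cheap under several cost functions, the best ratio we know of is 2 + ε.

We show that the ratio 1.288 + ε can be attained for any fixed number of cost functions at once. Given a budget for each, our deterministic polynomial-time algorithm either finds a Steiner tree within a factor 1.288 + ε of every budget, or correctly reports that no Steiner tree meets all budgets. This also gives an approximate Pareto set with the same ratio. We do not improve the ratio for a single cost function.

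We use the rounding theorem of Li et al. as a black box. It bounds one expected cost, for an optimal LP solution. We extend it to a regularized solution that depends continuously on a weighting of the costs. A fixed-point argument then yields a weighting under which all expected costs are small together.

## 1. INTRODUCTION

Let G = (V, E) be an undirected graph on n nodes, with non-negative rational edge costs and a set R ⊆ V of *terminals*. A *Steiner tree* is a tree of G that contains R. Finding a cheapest one is NP-hard, even within a factor 96/95 [5]. A minimum *terminal spanning tree*, that is, a minimum spanning tree on R under shortest-path distances, costs at most twice the optimum. Combinatorial algorithms reduced this factor to 1.55 [17]. Byrka, Grandoni, Rothvoß and Sanità then proved the following by iterative randomized rounding.

**Theorem 1.** [3] *For every fixed ε > 0, Steiner tree can be approximated in polynomial time with expected ratio ln 4 + ε.*

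The best ratio with a published proof is now 1.288, due to Li, Zeng, Zhang and Zhang [13]. They also report, in a footnote, a computer-assisted bound of 1.27913 + ε. We describe their method, since we build on it.

Fix a root r ∈ R and an integer ℓ, and let U = R∖{r}. A *group* is a non-empty subset of U with at most 2ℓ − 2 elements. Let 𝒥 be the set of groups. For x ∈ ℝ^𝒥 and B ∈ 𝒥, put

$$\mu(B)=\sum_{J:\,J\cap B\ne\emptyset}x_J,\qquad \sigma(B)=\sum_{J\supseteq B}x_J .$$

Let P be the polytope of all x ≥ 0 with

$$\sum_{J\ni u}x_J=1\quad(u\in U),\qquad \mu(B)+\sigma(B)\ge 2\quad(B\in\mathcal J).$$

It contains the indicator vector of every partition of U into groups. For ∅ ≠ A ⊆ J, the *price* φ(J, A) is the minimum cost of an edge set that links each terminal of A to {r} ∪ (J∖A). The *partition LP* minimizes Σ_J φ(J, J) x_J over P.

To round a point x ∈ P, give each group J an independent exponential clock of rate x_J. Initially no terminal is *marked*. When the clock of J rings, let A be the set of unmarked members of J. If A ≠ ∅, pay φ(J, A) to link A to the root or to marked members of J, and then mark A. At the end every terminal is connected to r.

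**Theorem 2.** [13, Sections 1.1 and 4, Appendix A] *Consider an instance with positive rational costs. Let c_min and c_max be the smallest and the largest edge cost in a minimum terminal spanning tree. Replace the graph by its metric closure, with every cost truncated at c_max. Let ℓ ≥ 3c_max/c_min, and let x be an optimal solution of the partition LP. Then the expected total price paid by the rounding is at most α := 1.288 times the LP optimum.*

In [13] the parameter is written as ℓ = ⌈3c_max/(η c_min)⌉ with 0 < η ≤ 1, which gives exactly the integers above.

A network is often judged by more than one additive measure, such as its installation and maintenance costs, or its cost in each of several scenarios. Suppose we are given cost functions c₁, …, c_d with budgets L₁, …, L_d, and some Steiner tree meets all budgets. Applying either result to Σ_i c_i/L_i loses an extra factor d. Other weights do not help. Take two terminals joined by d + 1 paths, with cost vectors (1, …, 1) and (d − δ)e_i for i = 1, …, d, and let all budgets be 1. For every weighting, the cheapest path exceeds some budget by the factor d − δ.

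### 1.1 Our Results and Techniques

Our main result is that the number of cost functions, as long as it is constant, need not affect the ratio.

**Theorem 3.** *For any constants d ≥ 1 and ε > 0 there is a deterministic polynomial-time algorithm for the following task. The input is G, R, cost functions c₁, …, c_d : E → ℚ≥0, and budgets L₁, …, L_d ∈ ℚ≥0. The algorithm either returns a Steiner tree S with*

$$c_i(S)\le(1.288+\varepsilon)L_i\qquad\text{for all } i,$$

*or correctly reports that no Steiner tree satisfies c_i(S) ≤ L_i for all i.*

This strengthens Theorem 1 in both ratio and generality. For d = 1 it gives nothing beyond [13]. For d ≥ 2 it improves the ratio 2 + ε, the best earlier bound that we know (see Section 1.2). Any smaller constant in Theorem 2 carries over to Theorem 3 with the same proof.

It is tempting to add the budget constraints to the partition LP. But the resulting point need not be optimal for any of the functions c_i, so Theorem 2 does not apply to them. We instead solve the LP for a weighted cost Σ λ_i c_i. Theorem 2 then bounds the λ-average of the d expected costs, for every λ. If the expected costs depended continuously on λ, Brouwer's theorem would give one λ at which each of them is bounded. This is the classical argument for the existence of market equilibria [7].

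Optimal LP solutions do not vary continuously, so we add a small quadratic term to the objective. Our Stability Lemma (Section 2) shows that Theorem 2 survives this change. Its proof builds an auxiliary Steiner tree instance for which the regularized solution is *exactly* optimal. The regularized solution is also Lipschitz in λ with a polynomial constant. Hence a good λ can be found on a grid of polynomial size (Section 3).

When each purchase is small compared with the budgets, we can follow all d expectations deterministically (Section 3.1). A decomposition into scales reduces the general case to this one, apart from a constant number of terminals that are handled by dynamic programming (Section 4).

By trying many budget vectors we obtain the following (Section 5).

**Theorem 4.** *For any constants d ≥ 1 and ε > 0, one can compute in polynomial time a list of Steiner trees with the following property. For every Steiner tree S, some S′ in the list has c_i(S′) ≤ (1.288 + ε) c_i(S) for all i = 1, …, d.*

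### 1.2 Related Work

For one cost function, the ratio ln 4 + ε was also obtained relative to the hypergraphic LP by Goemans, Olver, Rothvoß and Zenklusen [8], and by local search by Traub and Zenklusen [18]. Concurrently with [13], Hajiaghayi and Hajiaghayi [10] went slightly below ln 4.

The work closest to ours is [13]. The partition LP, its rounding, and the idea of decomposing an instance into scales all come from there. Lemma 12 is a vector-valued version of their decomposition, and we prove it in full.

For two costs, Marathe et al. [14] turn any ρ-approximation into a ((1 + γ)ρ, (1 + 1/γ)ρ)-approximation by parametric search. Shortest paths and spanning trees with a fixed number of costs admit approximation schemes [4, 9, 15, 16]. These yield ratio 2 + ε for Steiner tree: join each pair of terminals by an approximate Pareto set of paths, and choose a spanning tree with doubled budgets. Some restriction on the cost functions is necessary. If d is part of the input, there is no constant ratio even for two terminals, unless NP has quasi-polynomial-time algorithms [11].

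## 2. A REGULARIZED PARTITION LP

Assume that 1/ε is a positive integer. We prove the ratio α + O(dε), which suffices after rescaling ε. We use the constants

$$\kappa=\frac{\varepsilon}{2d},\qquad w=\frac{8d}{\varepsilon},\qquad \ell=\frac{9\cdot 2^w}{\kappa}.$$

For an edge set F, let c(F) = (c₁(F), …, c_d(F)). Vector inequalities are coordinatewise, and **1** is the all-ones vector. The *length* of an edge is s(e) = Σ_i c_i(e). We call the costs *balanced* if c_i(e) ≥ κ s(e) > 0 for all i and e.

An instance with balanced costs has *scale* a if, with b := 2^w a, the following hold:

- Every path between two distinct terminals has length greater than a.
- The pairs of terminals joined by a path of length at most b form a connected graph on the terminals.

Parallel edges are allowed. In this section we fix an instance of scale a and a root r, and put m = |U|.

Join every other node to r by a *virtual edge* of cost b·**1**, and call the resulting graph H.

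**Lemma 5.** *Any connected subgraph F of H containing the terminals can be turned, in polynomial time, into a Steiner tree without virtual edges and of cost at most c(F).*

*Proof.* Suppose F has k virtual edges. Deleting them leaves at most k + 1 components. Those containing terminals can be reconnected by at most k paths of length at most b. Each such path costs at most b·**1**. ∎

Let Δ = {λ ∈ ℝ^d : λ ≥ 0, Σ λ_i = 1}, and put c_λ = Σ λ_i c_i. For every edge e of H, virtual or not, and all λ, λ′ ∈ Δ,

$$c_i(e)\le \frac{c_\lambda(e)}{\kappa},\qquad |c_\lambda(e)-c_{\lambda'}(e)|\le \|\lambda-\lambda'\|_\infty\,\frac{c_\lambda(e)}{\kappa}. \tag{1}$$

Under c_λ, distinct terminals of H are at distance at least κa. Any two nodes of H are at distance at most 2b.

Let φ_λ(J, A) be the price in H under c_λ, and let F_λ(J, A) be an edge set attaining it. Groups have constant size, so for rational λ this set can be computed in polynomial time [6]. The virtual edges show that φ_λ(J, A) ≤ 2ℓb. With W := 2ℓb/κ, it follows from (1) that

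$$c(F_\lambda(J,A))\le W\cdot\mathbf 1,\qquad |\varphi_\lambda(J,A)-\varphi_{\lambda'}(J,A)|\le W\|\lambda-\lambda'\|_\infty. \tag{2}$$

We will need to start the rounding from an arbitrary marked set Y ⊆ U. For ∅ ≠ A ⊆ J∖Y, let q_x(J, A | Y) be the probability that A is the set of unmarked members of J when J rings. We omit Y when it is empty.

**Lemma 6.** *For every x ∈ P,*

$$q_x(J,A\mid Y)=x_J\sum_{D\subseteq J\setminus(A\cup Y)}\frac{(-1)^{|D|}}{\mu(A\cup D)},\qquad \sum_A q_x(J,A\mid Y)\le x_J|J| .$$

*Proof.* A non-empty set B ⊆ J∖Y is entirely unmarked at time t with probability exp(−μ(B)t). By inclusion–exclusion, the unmarked part of J equals A at time t with probability Σ_D (−1)^{|D|} exp(−μ(A ∪ D)t). In this event J has not yet rung, and it rings at rate x_J. Integrating over t gives the formula.

Some member of J is unmarked at time t with probability at most |J|e^{−t}. Integrating again gives the inequality. ∎

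We now define the point x^λ ∈ P that will be rounded. If m < ℓ, then U is itself a group, and x^λ is the indicator vector of the partition {U}. Otherwise, put γ = εa/(4ℓ²), and let x^λ be the unique minimizer over P of

$$\sum_J\bigl(\varphi_\lambda(J,J)+2\ell\gamma\bigr)x_J+\frac{\gamma}{2}\sum_Jx_J^2. \tag{3}$$

For rational λ this is a convex quadratic program of polynomial size. Its minimizer is rational and can be computed exactly in polynomial time [12]. We write q_λ for q_{x^λ}.

**Lemma 7.** *There is a constant C = C(d, ε) such that |q_λ(J, A) − q_{λ′}(J, A)| ≤ C·|𝒥|·‖λ − λ′‖_∞ for all J, A, λ and λ′.*

*Proof.* We may assume m ≥ ℓ. Let x = x^λ and x′ = x^{λ′}, and let f and f′ be the corresponding vectors of linear coefficients in (3). The optimality conditions give

$$(f+\gamma x)\cdot(x'-x)\ge0,\qquad (f'+\gamma x')\cdot(x-x')\ge0 .$$

Adding them yields γ‖x − x′‖₂ ≤ ‖f − f′‖₂. By (2),

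$$\|x-x'\|_1\le|\mathcal J|\,\frac{W}{\gamma}\,\|\lambda-\lambda'\|_\infty ,$$

where W/γ depends only on d and ε. The formula in Lemma 6 has at most 2^{2ℓ} terms of the form ±x_J/μ(B). Since x_J ≤ 1 ≤ μ(B), each changes by at most 2‖x − x′‖₁. ∎

The next lemma is the only place where Theorem 2 is used.

**Lemma 8. [Stability Lemma]** *For every rational λ ∈ Δ and every Steiner tree S of the instance,*

$$\sum_{J,A}q_\lambda(J,A)\,\varphi_\lambda(J,A)\le\alpha\,\bigl(c_\lambda(S)+2\varepsilon a m\bigr).$$

*Proof.* If m < ℓ, the left side equals φ_λ(U, U) ≤ c_λ(S). So let m ≥ ℓ, and write x = x^λ and f_J = φ_λ(J, J).

*The auxiliary instance.* Its terminals are U, r and one new terminal t. Join t to r by an edge of cost 3b. For each group J, add a private copy of a c_λ-cheapest tree of H containing J ∪ {r}. The copy keeps the costs c_λ, and all its nodes are non-terminals. Attach it by the following *pendant edges*:

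- Each u ∈ J is joined to its copy at cost 2ℓγ.
- The root r is joined to its copy at cost 2ℓγ + γ(|J| + x_J).

These pendant edges have total cost

$$p_J:=2\ell\gamma(|J|+1)+\gamma(|J|+x_J)\le 2\ell\gamma(|J|+2)\le\varepsilon a\le b. \tag{4}$$

Project this graph to H by sending every copied node to its original, fixing U ∪ {r}, and sending t to r. The projection does not increase distances, so distinct terminals of U ∪ {r} are at distance at least κa. Each u ∈ U is within distance 2b of r, through the copy for the group {u}. Hence c_max = 3b and c_min ≥ κa, and so ℓ ≥ 3c_max/c_min.

Let H′ be the metric closure of this graph, truncated at 3b, and let φ′ denote its prices. Since H has diameter at most 2b, every edge of H′ still projects to a path of no greater cost. Therefore

$$\varphi'(J,A)\ge\varphi_\lambda(J,A)\qquad\text{for all groups }J\subseteq U. \tag{5}$$

*The group costs.* We claim that φ′(J, J) = f_J + p_J for every group J ⊆ U. The copy for J gives the upper bound. For the lower bound, take a tree of H′ containing J ∪ {r}.

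If it uses an edge of cost 3b, projecting it to H saves at least b. Its cost is then at least f_J + b ≥ f_J + p_J.

Otherwise, expand its edges into shortest paths. This gives a tree T of the auxiliary graph that avoids t and is no more expensive. By projection, the non-pendant edges of T cost at least f_J. Every node of J ∪ {r} is incident to a pendant edge of T, so there are two cases.

- T has at least |J| + 2 pendant edges. They cost at least p_J, by (4).
- T has exactly |J| + 1 pendant edges. Then the nodes of J ∪ {r} are leaves of T, and T contains no other terminal. So the rest of T lies in the copy for a single group J′ ⊇ J. Either J′ = J or |J′| ≥ |J| + 1 ≥ |J| + x_J. In both cases the pendant edges cost at least p_J.

This proves the claim.

All edges of H′ at t cost 3b. If t has degree k in a tree, we may delete t and reconnect the tree with k − 1 edges, each of cost at most 3b. Hence a group J ∪ {t} costs at least 3b more than J. The group {t} costs exactly 3b.

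*Optimality.* Since x minimizes the convex function (3), it also minimizes over P the linear function given by the gradient at x. The coefficients of this function are

$$f_J+2\ell\gamma+\gamma x_J=f_J+p_J-(2\ell+1)\gamma|J| .$$

Moreover Σ_J |J| y_J = m for every y ∈ P. Thus x minimizes Σ_J (f_J + p_J) y_J over P.

Extend x by giving weight 1 to {t} and weight 0 to all other groups containing t. This point is feasible for the partition LP of H′, because μ(B) ≥ 2 whenever B contains t and another terminal.

It is also optimal. Given any feasible point, deleting t from all groups produces a point of P, since μ(B) and σ(B) do not change for B ⊆ U. The deletion lowers the objective by at least 3b.

Theorem 2 and (5) now give

$$\sum_{J,A}q_\lambda(J,A)\varphi_\lambda(J,A)\le\alpha\Bigl(3b+\min_{y\in P}\sum_J(f_J+p_J)y_J\Bigr). \tag{6}$$

*The LP value.* By [13, Lemma 4.1], U can be partitioned into sets spanned by edge-disjoint subtrees of S. Each set has size between ℓ and 2ℓ − 2, except possibly one smaller set whose subtree contains r. At most m/ℓ of the subtrees therefore need a virtual edge to reach r.

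Use this partition as y. By (4) and m ≥ ℓ, the bracket in (6) is at most

$$3b+c_\lambda(S)+\frac{bm}{\ell}+\varepsilon am\le c_\lambda(S)+\frac{4bm}{\ell}+\varepsilon am\le c_\lambda(S)+2\varepsilon am .\qquad∎$$

## 3. ROUNDING FOR ALL COSTS AT ONCE

Define two more constants,

$$K=\frac{10\,\ell^3\,2^w}{\kappa},\qquad \tau=\frac{\varepsilon^2}{2d^2K^2}.$$

In this section we are given a vector β ∈ [0, 3]^d and a family of instances. Instance I has scale a_I and m_I non-root terminals, and we assume

$$a_I\le\tau\ \text{ for all } I,\qquad \sum_I m_Ia_I\le 2d. \tag{7}$$

Call β *attainable* if the instances have Steiner trees S_I with Σ_I c(S_I) ≤ β.

For λ, λ′ ∈ Δ, let

$$v(\lambda,\lambda')=\sum_I\sum_{J,A}q_\lambda(J,A)\;c\bigl(F_{\lambda'}(J,A)\bigr)\in\mathbb R^d ,$$

where the inner sum refers to instance I. This is the expected cost vector when the clocks have rates x^λ and the purchases are optimal for c_{λ′}.

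Put β′ = αβ + 6dε·**1**. If β is attainable, the Stability Lemma and (7) give

$$\lambda\cdot v(\lambda,\lambda)\le\lambda\cdot\beta'\qquad\text{for every rational }\lambda\in\Delta. \tag{8}$$

Let Γ = {g ∈ Δ : Ng ∈ ℤ^d}. We choose the integer N so that N ≥ 20d²/(κε) and

$$\|v(g,h)-v(h,h)\|_\infty\le\varepsilon\qquad\text{whenever }\|g-h\|_\infty\le 3/N. \tag{9}$$

By Lemma 7 and (2), it suffices to take N equal to a large constant times 1 + Σ_I |𝒥_I|². Since d is constant, Γ has polynomial size.

**Lemma 9.** *If β is attainable, there are g ∈ Γ and a probability distribution ψ on Γ such that*

$$\sum_{h\in\Gamma}\psi_h\,v(g,h)\le\beta'+2\varepsilon\cdot\mathbf 1. \tag{10}$$

*Proof.* For h ∈ Γ, let z(h) = v(h, h) − β′. By (8), h·z(h) ≤ 0. The coordinates of β′ are at most 10d. By (1) and (8), those of v(h, h) are at most 10d/κ. Hence ‖z(h)‖₁ ≤ 10d²/κ.

For λ ∈ Δ, let ψ(λ) be the distribution on Γ in which ψ_h(λ) is proportional to

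$$\max\{0,\ 2/N-\|\lambda-h\|_\infty\}.$$

Some grid point lies within distance 1/N of λ, so ψ(λ) is well defined and continuous in λ. Put Z(λ) = Σ_h ψ_h(λ) z(h). Then

$$\lambda\cdot Z(\lambda)\le\sum_h\psi_h(\lambda)\,(\lambda-h)\cdot z(h)\le\frac2N\cdot\frac{10d^2}{\kappa}\le\varepsilon .$$

Consider the map that sends λ to the Euclidean projection of λ + Z(λ) onto Δ. It is continuous, so by Brouwer's theorem it has a fixed point λ\*. By the optimality condition for the projection, (λ − λ\*)·Z(λ\*) ≤ 0 for all λ ∈ Δ. Taking λ to be the i-th unit vector gives

$$Z_i(\lambda^*)\le\lambda^*\cdot Z(\lambda^*)\le\varepsilon\qquad\text{for every } i .$$

Thus ψ = ψ(λ\*) satisfies Σ_h ψ_h v(h, h) ≤ β′ + ε·**1**.

Let g be a grid point within distance 1/N of λ\*. Every h in the support of ψ is within distance 3/N of g, so (9) yields (10). ∎

The fixed point is needed only for existence. For each g ∈ Γ, condition (10) is a linear program in ψ of polynomial size. So we can find a pair (g, ψ), or establish that there is none, in polynomial time.

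### 3.1 Derandomization

We now replace the expectation in (10) by a single outcome. We combine conditional expectations with the standard greedy rule for balancing vectors (see [1]).

**Lemma 10.** *Given g and ψ, one can compute in polynomial time Steiner trees for all the instances, of total cost at most Σ_h ψ_h v(g, h) + ε·**1**.*

*Proof.* Regard the terminal sets of the instances as disjoint, and let x combine their vectors x^g. Consider the following process on the marked set Y, starting from Y = ∅. While some terminal is unmarked:

- Choose a group J ⊄ Y with probability proportional to x_J.
- Independently choose h according to ψ.
- Buy F_h(J, J∖Y) and mark J.

Since exponential clocks are memoryless, the marks evolve as in the rounding of Section 1.

The expected cost vector still to be paid from state Y is

$$\Phi(Y)=\sum_J\Phi_J(Y),\qquad \Phi_J(Y)=\sum_{A}q_x(J,A\mid Y)\sum_h\psi_h\,c(F_h(J,A)).$$

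By Lemma 6 it can be computed in polynomial time. Also Φ(∅) = Σ_h ψ_h v(g, h). Define

$$M=(\text{cost paid so far})+\Phi(Y)-\Phi(\emptyset).$$

Initially M = 0. From any state, the increment δ of M in the next step has expectation zero.

We bound δ for a step in instance I. The purchase costs at most W·**1**, by (2). Each term Φ_J(Y) depends only on J ∩ Y, and its coordinates lie in [0, 2ℓW x_J] by Lemma 6. The step marks at most 2ℓ terminals, and the groups that meet them have total weight at most 2ℓ. Hence

$$\|\delta\|_\infty\le W+4\ell^2W\le Ka_I .$$

Because δ has expectation zero, one of the polynomially many outcomes (J, h) satisfies δ·M ≤ 0. We always choose such an outcome. The step then increases ‖M‖₂² by at most dK²a_I². There are at most m_I steps in instance I. At the end, by (7),

$$\|M\|_2^2\le dK^2\sum_Im_Ia_I^2\le 2d^2K^2\tau=\varepsilon^2 .$$

At that point Φ(Y) = 0, so we have paid at most Φ(∅) + ε·**1**. Every terminal is connected to the root of its instance. Lemma 5 removes the virtual edges. ∎

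Lemmas 9 and 10, together with 6d + 3 ≤ 9d, give the following.

**Theorem 11.** *Given β ∈ [0, 3]^d and a family satisfying (7), one can in polynomial time either find Steiner trees of total cost at most αβ + 9dε·**1**, or correctly report that β is not attainable.*

## 4. THE GENERAL CASE

We first normalize the input.

1. If L_i = 0, delete all edges with c_i(e) > 0 and reset L_i to 1.
2. Scale each c_i so that L_i = 1.
3. Contract all edges of length zero.

If the terminals are now disconnected, we report infeasibility. Otherwise we keep only their component, and we may assume |R| ≥ 2.

Finally, replace each c_i by

$$\frac{c_i+(\varepsilon/d)\,s}{1+\varepsilon}.$$

The lengths are unchanged and the costs become balanced. A tree of cost at most **1** still has cost at most **1**. The old costs are at most 1 + ε times the new ones.

We next decompose the input into scales, as in [13]. For z > 0, join two terminals if some path of length at most z connects them. The components of this graph are the *z-clusters*.

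Fix a *shift* o ∈ {0, …, w − 1}, and let z_j = 2^{o + wj} for j ∈ ℤ. Create an instance for each j and each z_j-cluster Q that contains at least two z_{j−1}-clusters. Its graph is G with each z_{j−1}-cluster of Q contracted to a node. These nodes are its terminals.

This instance has scale z_{j−1}. Indeed, a path between two of its terminals contains a path of G between distinct z_{j−1}-clusters, and Q is connected by paths of length at most z_j.

By Kruskal's algorithm, the instances correspond to a partition of the edges of a minimum-length terminal spanning tree. Instance I receives m_I edges, each longer than a_I. Hence there are fewer than n instances, and they can be listed in polynomial time. If some Steiner tree S\* has c(S\*) ≤ **1**, then

$$\sum_I m_Ia_I\le 2s(S^*)\le 2d. \tag{11}$$

By induction on j, the union of any Steiner trees for the instances connects every z_j-cluster in G. So it connects R.

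**Lemma 12.** *Suppose that some Steiner tree S\* has c(S\*) ≤ **1**. Then, for some shift, the instances have Steiner trees S_I with Σ_I c(S_I) ≤ (1 + ε)·**1**.*

*Proof.* We may assume that all leaves of S\* are terminals. For a node u of S\*, let π(u) be a nearest terminal within S\*, and let h(u) be the length of the path to it. Define the *span* of an edge e = uu′ as h(u) + s(e) + h(u′).

Let S_z be the forest consisting of the terminals and the edges of S\* with span at most z. Let k(z) be its number of components. We record four facts.

(a) *Every node u of S_z has h(u) ≤ z/2, and its path to π(u) lies in S_z.* An edge at u has span at least 2h(u), while the edges on this path have span at most 2h(u). In particular, each component contains a terminal, and k is non-increasing.

(b) *The terminals of a component of S_z lie in one z-cluster.* For each edge uu′ of S_z, the terminals π(u) and π(u′) are within distance z.

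(c) *There are at most 2(k(z) − 1) pairs (e, u) in which e is an edge of S\* outside S_z and u is an endpoint of e in S_z.* Contract the components of S_z in S\*. All other nodes have degree at least two. So the degrees of the k(z) contracted nodes sum to at most 2k(z) − 2.

(d) *We have ∫₀^∞ (k(z) − 1) dz ≤ 2s(S\*).* Order the terminals along an Euler tour of the doubled tree. The paths between consecutive terminals have total length at most 2s(S\*). Those of length at most z lie in S_z. So k(z) − 1 is at most the number of paths longer than z.

Consider the instance for a z_j-cluster Q. Take the components of S_{z_j} whose terminals lie in Q, and let k_Q be their number. Keep their edges that are not in S_{z_{j−1}}. Whenever a kept edge has an endpoint u in S_{z_{j−1}}, add the path from u to π(u).

By (a) and (b), these paths replace the discarded components of S_{z_{j−1}} once the z_{j−1}-clusters are contracted. So the terminals of each of the k_Q components remain connected. At most k_Q − 1 further paths, each of length at most z_j, connect all terminals of the instance. Let S_I be a Steiner tree in the resulting subgraph.

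Each edge of S\* is kept in at most one instance, so the kept edges cost at most c(S\*) in total. By (a) and (c), the paths added at the lower thresholds have total length at most Σ_j z_j (k(z_j) − 1). The same bound holds for the paths added at the upper thresholds.

Summed over all w shifts, the added length is therefore at most

$$2\sum_{i\in\mathbb Z}2^i\bigl(k(2^i)-1\bigr)\le4\int_0^\infty(k(z)-1)\,dz\le 8s(S^*)\le 8d .$$

For some shift it is at most 8d/w = ε. Since c_i ≤ s for each i, the lemma follows. ∎

Call an instance *heavy* if a_I > τ, and *light* otherwise. By (11), there are only constantly many heavy instances, each with constantly many terminals. They are handled by a standard rounded version of the Dreyfus–Wagner algorithm [6].

**Lemma 13.** *For an instance with constantly many terminals and at most n nodes, one can compute in polynomial time a list of Steiner trees with the following property. For every Steiner tree S with c(S) ≤ 2·**1**, some S′ in the list has c(S′) ≤ c(S) + (ε/n)·**1**.*

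*Proof.* Round each c_i(e) up to a multiple of ε/n². Consider states (X, u, y), where X is a set of terminals, u is a node, and y ∈ [0, 3]^d is a vector of such multiples. There are polynomially many states.

For each state that we reach, we store a connected subgraph containing X ∪ {u} with rounded cost at most y. Start from single nodes, and apply two rules until no new state appears:

- Extend a stored subgraph by an edge uu′, move to u′, and add the rounded cost of the edge to y.
- Unite two stored subgraphs with the same node u, uniting their terminal sets and adding their vectors.

By induction on its edges, S yields a reached state in which X is the set of all terminals and y is the rounded cost of S. This vector is at most c(S) + (ε/n)·**1**. Output a spanning tree of the stored subgraph for each state whose set X contains all terminals. ∎

The complete algorithm is shown in Figure 1.

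> (1) Normalize the input.
>
> (2) For each shift o ∈ {0, …, w − 1}:
>
> (2a) Build the instances. Skip the shift if Σ_I m_I a_I > 2d.
>
> (2b) Compute the list of Lemma 13 for each heavy instance.
>
> (2c) For each choice of one tree per list, of total cost y ≤ (1 + 2ε)·**1**, apply Theorem 11 to the light instances with β = (1 + 2ε)·**1** − y. If it finds trees, return a Steiner tree contained in the union of the heavy and the light trees.
>
> (3) Report that no Steiner tree meets the budgets.

**Figure 1:** A (1.288 + O(dε))-approximation algorithm for d cost functions.

*Proof of Theorem 3.* There are constantly many shifts and constantly many heavy instances per shift. So the running time is polynomial.

Suppose that some Steiner tree meets the budgets. Take the shift and the trees S_I given by Lemma 12. By (11), this shift is not skipped. By Lemma 13, one of the choices in step (2c) has

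$$y\le\sum_{I\text{ heavy}}c(S_I)+\varepsilon\cdot\mathbf 1 .$$

For this choice, the trees S_I of the light instances show that β is attainable. Hence the algorithm does not reach step (3).

Any returned tree has normalized cost at most

$$y+\alpha\beta+9d\varepsilon\cdot\mathbf 1\le\bigl(\alpha(1+2\varepsilon)+9d\varepsilon\bigr)\mathbf 1\le(\alpha+12d\varepsilon)\mathbf 1 .$$

Undoing the normalization gives

$$c_i(S)\le(1+\varepsilon)(\alpha+12d\varepsilon)L_i\le(\alpha+26d\varepsilon)L_i\qquad\text{for every } i .$$

Rescaling ε completes the proof. ∎

## 5. PARETO SETS AND COSTS OF LOW RANK

*Proof of Theorem 4.* For each i, let L_i range over 0 and over the powers of 1 + ε that cover the interval from the least positive value of c_i to c_i(E). This gives polynomially many budget vectors. Apply Theorem 3 to each of them, and list the trees returned.

Every Steiner tree S meets one of these budget vectors with L_i ≤ (1 + ε)c_i(S) for all i. The claim follows after rescaling ε. ∎

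Consequently, for fixed d, one can minimize any efficiently computable monotone norm of (c₁(S), …, c_d(S)) within a factor 1.288 + ε. This includes the maximum cost over d scenarios.

The number of cost functions may also be unbounded, provided that their rank is constant.

**Corollary 14.** *Theorem 3 holds for any number of non-negative cost functions, provided that they span a subspace of ℚ^E of constant dimension d.*

*Proof.* Make all budgets equal to 1, as in Section 4. This does not increase the dimension, which we again call d. Choose d of the functions, say c₁, …, c_d, whose determinant in a fixed basis of the span has the largest absolute value. (This is a barycentric spanner [2].) By Cramer's rule, each given function has the form f = Σ_i a_i c_i with |a_i| ≤ 1.

Round every a_i up to a multiple of ε/d. This gives a function f′ with

$$f\le f'\le f+\frac{\varepsilon}{d}\sum_ic_i\qquad\text{on every edge.}$$

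Only constantly many different functions f′ arise. A tree that meets the original budgets has f′-cost at most 1 + ε for each of them. Apply Theorem 3 to these functions with budgets 1 + ε, and rescale ε. ∎

Our proof uses the specific rounding of Theorem 2. It remains open whether every approximation ratio achievable for Steiner tree extends, up to ε, to a fixed number of cost functions.

## REFERENCES

[1] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, third edition, 2008.

[2] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *STOC*, 2004.

[3] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. An improved LP-based approximation for Steiner tree. In *STOC*, 2010.

[4] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

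[5] M. Chlebík and J. Chlebíková. The Steiner tree problem on graphs: inapproximability results. *Theoretical Computer Science*, 406, 2008.

[6] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1, 1971.

[7] D. Gale. The law of supply and demand. *Mathematica Scandinavica*, 3, 1955.

[8] M. X. Goemans, N. Olver, T. Rothvoß, and R. Zenklusen. Matroids and integrality gaps for hypergraphic Steiner tree relaxations. In *STOC*, 2012.

[9] F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146, 2014.

[10] I. Hajiaghayi and M. Hajiaghayi. From Steiner forest to Steiner tree: breaking the ln 4 barrier. arXiv:2612.21415, 2026.

[11] A. Kasperski and P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Information Processing Letters*, 109, 2009.

[12] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

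[13] A. Li, J. Zeng, I. Zhang, and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

[14] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. *Journal of Algorithms*, 28, 1998.

[15] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[16] R. Ravi and M. X. Goemans. The constrained minimum spanning tree problem. In *SWAT*, 1996.

[17] G. Robins and A. Zelikovsky. Tighter bounds for graph Steiner tree approximation. *SIAM Journal on Discrete Mathematics*, 19, 2005.

[18] V. Traub and R. Zenklusen. Local search for weighted tree augmentation and Steiner tree. In *SODA*, 2022.
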